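\documentclass[a4paper]{llncs}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts}
\usepackage{cite}
\usepackage{enumitem}
\setlist[enumerate,1]{label=\alph*)}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\lp}{\mathsf{LP}}
\newcommand{\mup}{\textsf{MUP}}
\newcommand{\bup}{\textsf{BUP}}
\newcommand{\mes}{\textsf{MES}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{A square root threshold for scheduling with time windows and cardinality dependent unavailability periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study non-preemptive scheduling of $n$ jobs with release dates and deadlines on a minimum number of identical machines, where a machine needs a downtime of a given length after at most $k$ jobs, and $k$ is part of the input. We give a randomized algorithm with expected polynomial running time that uses $\opt+O(\sqrt{\opt}\log^5 n+\log^9 n)$ machines. The exponent $1/2$ is best possible: for every fixed $\delta>0$ an additive error of $\opt^{1/2-\delta}$ is NP-hard to achieve, and the configuration linear program has an additive gap of $\Omega(\sqrt{\opt})$. Both lower bounds hold even if $n\leq\opt^2$, the jobs are fixed intervals, and a machine never returns from its downtime. The last two conditions define mutual exclusion scheduling (bounded coloring) of interval graphs, and for that problem we also give a randomized AFPTAS.
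\end{abstract}

\section{Introduction}
Many machines wear out per job rather than per hour. A tool is replaced after a given number of pieces, and a vehicle is inspected after a given number of trips. Jaykrishnan and Levin \cite{JL} designed approximation schemes for this type of unavailability when all jobs share one time window. In that setting the jobs of a machine can be reordered freely, and their schemes rely on sorting them by size. If every job has its own release date and deadline, this freedom is lost, and the schedule has to bring a machine with a suitable job count to every job at the right time. We ask how many additional machines an efficient algorithm needs in this setting. The answer is roughly the square root of the optimum. We first fix the notation and the problems, and then discuss earlier work and state the results.

\subsubsection{Notation.}
We write $[n]=\{1,\ldots,n\}$, and logarithms are to base $2$. Input numbers are rationals encoded in binary, and time intervals are half-open. The \emph{overlap} of a family of intervals is the largest number of them that contain a common point. The greedy coloring algorithm partitions a family of overlap $\omega$ into $\omega$ sets of pairwise disjoint intervals. The \emph{distance} between two probability distributions is their total variation distance.

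\subsubsection{Problem definitions.}
The input has $n$ jobs, a positive integer $k$, and a downtime length $U>0$. Job $j$ has a size $p_j>0$, a release date $r_j\geq0$, and a deadline $d_j\geq r_j+p_j$. An \emph{execution} of $j$ is an interval of length $p_j$ contained in $[r_j,d_j)$. A feasible schedule of one machine is a sequence of disjoint executions divided into \emph{runs} of consecutive executions. Every run has at most $k$ executions, and at least $U$ time units separate the completion of a run from the start of the next one. In particular, a downtime may be taken before it is due. The goal is to execute every job once using a minimum number of machines, and this number is denoted by $\opt$. We call the problem \textsc{Machine minimization with Unavailability Periods} (\mup). We may assume that $k\leq n$.

If all windows are $[0,1)$, then \mup{} is the bin packing variant \bup{} of \cite{JL} with positive sizes. If $k=n$, it is the classical machine minimization problem. Finally, suppose that $d_j=r_j+p_j$ for all $j$ and that $U\geq\max_j d_j$. Then the task is to partition given intervals into a minimum number of sets, each consisting of at most $k$ disjoint intervals. This is \textsc{Mutual Exclusion Scheduling} on interval graphs, also known as bounded coloring of interval graphs, and we denote it by \mes.

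\subsubsection{Definitions of the approximation guarantees.}
An algorithm has \emph{additive error} $g$ if it uses at most $\opt+g$ machines. An \emph{asymptotic fully polynomial time approximation scheme} (AFPTAS) receives $\eps>0$ and uses at most $(1+\eps)\opt+f(\eps)$ machines, where $f$ depends only on $\eps$, in time polynomial in the input length and in $1/\eps$. Our randomized algorithms always return a feasible schedule that meets the stated bound, and their running time is polynomial in expectation.

\subsubsection{Related results.}
A limit on the number of jobs between downtimes was introduced by Liao, Chen, and Lin \cite{LCL}. Without individual time windows, \cite{JL} gives an efficient approximation scheme for the makespan and an AFPTAS for \bup. Single machine problems with maintenance after at most $k$ jobs, including release dates and due dates, are studied in \cite{DJP}. For fixed intervals, \cite{GM} obtains an additive error of one in a different model, where each machine needs a break of a prescribed length regardless of its number of jobs.

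Mutual exclusion scheduling is studied in \cite{BC,BJ,Gardi}. Bodlaender and Jansen \cite{BJ} proved that \mes{} is NP-hard for every fixed $k\geq4$. Cutting the classes of an optimal coloring into sets of at most $k$ jobs gives a $2$-approximation, and we know of no better asymptotic ratio in the literature when $k$ is part of the input. For the more general bin packing problem with interval conflicts, \cite{EL} gives a ratio of $7/3$.

Machine minimization without downtimes is treated in \cite{RT,CGKN}. There, independent randomized rounding of a fractional choice of executions adds $O(\sqrt{\opt\log n}+\log n)$ machines, because the problem is easy once the executions are fixed. This argument does not extend to \mup, as our lower bounds hold for fixed executions.

For bin packing the additive error is at most $O(\log\opt)$ \cite{KK,HR}, and unbounded lower bounds were found only recently \cite{OAI,DA}. A polylogarithmic (in $n$) additive gap holds whenever an item can always be replaced by a smaller one \cite{EKRS}, which is the case in \bup. Our results show that time windows raise the gap to a power of $\opt$. Discrepancy methods were applied to configuration linear programs in \cite{EPR,HR}, and we credit further tools where we use them.

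\subsubsection{Paper outline.}
In Section \ref{sec:upper} we give a randomized algorithm for \mup{} with additive error $O(\sqrt{\opt}\log^5n+\log^9n)$, and a deterministic one with additive error $O(k\log^4n)$ (Theorem \ref{thm:main}). The first has ratio $1+o(1)$ when $\opt$ grows faster than $\log^{10}n$. Its error depends on $n$, so it is not an AFPTAS and it does not subsume the scheme of \cite{JL}. In Section \ref{sec:afptas} we remove the dependence on $n$ for \mes{} and obtain a randomized AFPTAS (Theorem \ref{thm:afptas}). In Section \ref{sec:lower} we show, already for \mes, that neither the power of $\opt$ nor the power of $k$ in Theorem \ref{thm:main} can be decreased. We prove this as NP-hardness (Theorem \ref{thm:hard}) and as an unconditional integrality gap (Theorem \ref{thm:gap}).

\section{An additive approximation algorithm for \mup}\label{sec:upper}
\paragraph*{An overview of the algorithm.}
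We solve a configuration linear program and select one execution of each job by discrepancy rounding. This tears the runs of the fractional solution into pieces. The pieces can be joined again if we keep a small reserve of spare machines for each of the $k$ possible job counts.

For large $k$ we can afford only $b\ll k$ reserves, each serving about $k/b$ consecutive counts. A machine may then be reused where a slightly different count is expected. This can happen after each of its jobs, so the errors may accumulate. The main new ingredient prevents that. We blur the count of every machine once, by a random offset. We then exchange machines through a small pool, called a mixer, so that the blurred count has almost exactly the intended distribution after every exchange. Up to logarithmic factors, the runs exceed their limit by only $k/b$ jobs, and the excess fits on $\opt/b$ additional machines. We take $b\approx\sqrt{\opt}$.

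\subsection{The configuration linear program}
A \emph{configuration} is a feasible schedule of one machine, together with its division into runs, that has between $1$ and $n$ executions. It may execute a job several times. Let $a_{jc}$ be the number of executions of job $j$ in configuration $c$, and let
\[
\lp=\min\Big\{\sum_c x_c\ :\ \sum_c a_{jc}x_c\geq1\ \ \forall j,\quad x\geq0\Big\}.
\]
There are finitely many distinct columns, and $\lp\leq\opt\leq n$. In \mes{} a job cannot be repeated, so there this is the usual set covering relaxation.

\begin{lemma}\label{lem:lp}
In polynomial time we can find $x\geq0$ with at most $n$ positive components such that $\sum_c a_{jc}x_c=1$ for every $j$ and $\sum_c x_c\leq\lp+1$.
\end{lemma}
\begin{proof}
Separation for the dual program asks for a configuration of maximum profit, given non-negative job profits that are counted with multiplicity. By the column generation technique of \cite{KK} (see also \cite[Section 3.1]{JL}), a fully polynomial approximation scheme for this problem gives a primal solution of cost at most $(1+\eps)\lp$ in time polynomial in the input length and $1/\eps$.

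Such a scheme is obtained as follows. Round each profit down to a multiple of $\eps/n$ times the largest profit. Every single job forms a configuration, so this loses at most an $\eps$ fraction of the optimum. For each number of executions, number of executions in the last run, and total rounded profit, compute the earliest possible completion time by dynamic programming. A transition appends a job as early as possible, either to the last run or as a new run, provided that the result is feasible.

We use $\eps=1/n$. Deleting an execution from a configuration preserves feasibility. Thus, as long as a job is covered more than once, we delete one of its executions from all or part of the weight of a configuration, and we discard empty configurations. At most one configuration is split for each job. Finally, we pass to a basic solution of the resulting $n$ equations whose cost is not larger.
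\qed\end{proof}

Fix this solution $x$ and let $\mu=\max\{1,\sum_c x_c\}\leq\lp+1$. Note that $x_c\leq1$ for all $c$.

\subsection{Reformulation and rounding}
\subsubsection{Segments and events.}
Consider a run with $q$ executions in a configuration $c$ with $x_c>0$. We view it as a sequence of $2q-1$ \emph{segments}, namely its executions and the \emph{waits} between consecutive executions. A wait may have length zero. Each of these segments $a$ has the weight $x_a=x_c$. The run also has $2q$ \emph{events}, and each event has a time and a \emph{level}.
\begin{enumerate}
\item The \emph{opening} is at the starting time of the run and has level $0$. The first segment begins there.
\item For $\theta\in[q-1]$, there is a \emph{junction} of level $\theta$ at each end of the wait that follows the $\theta$-th execution. At a junction one segment ends and the next one begins.
\item The \emph{closing} is $U$ time units after the completion of the run and has level $0$. We regard the last segment as ending there.
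\end{enumerate}
There are at most $2n^2$ events. We sort them by time, and break ties consistently with their order along each configuration.

For a vector $v$ indexed by the segments and an event $e$, let $\beta_v(e)$ be the value of the segment ending at $e$ minus the value of the segment beginning at $e$, where a missing segment has value $0$. The openings and closings of a configuration alternate, so
\begin{equation}\label{eq:frac}
\beta_x(e)=0\ \text{ for every junction } e,\qquad \sum_{e\in F,\ \mathrm{level}(e)=0}\beta_x(e)\geq-\mu\ \text{ for every prefix $F$ of the events.}
\end{equation}

The next lemma is the Beck--Fiala argument \cite{BF} applied to dyadic rectangles, as in \cite{Beck}.

\begin{lemma}\label{lem:round}
For an integer $D=O(\log^4n)$, we can find in polynomial time a $0/1$ vector $y$ on the segments that selects exactly one execution of every job and has the following property. For every prefix $F$ of the events and every interval $I$ of levels,
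\[
\Big|\sum_{e\in F,\ \mathrm{level}(e)\in I}\big(\beta_y(e)-\beta_x(e)\big)\Big|\leq D .
\]
\end{lemma}
\begin{proof}
Represent an event by the point whose coordinates are its index and its level, and let $L=1+\lceil\log(2n^2)\rceil$. Every point lies in at most $L^2$ dyadic rectangles, and every set $F\times I$ is a disjoint union of at most $2L^2$ of them. For a dyadic rectangle $R$, consider the linear form $v\mapsto\sum_{e\in R}\beta_v(e)$. Its coefficients are in $\{-1,0,1\}$, and each variable appears in at most $\Delta=2L^2$ forms.

Start with $v=x$. Suppose that $v$ has $\phi>0$ fractional components. Call a form \emph{active} if it contains more than $2\Delta$ fractional variables. Fewer than $\phi/2$ forms are active. For each job we also maintain the equation stating that the values of its executions sum to $1$. These equations have disjoint supports, and none contains exactly one fractional variable, so at most $\phi/2$ of them contain a fractional variable. Hence some nonzero direction, supported on the fractional variables, preserves all job equations and all active forms. We move along it until another variable reaches $0$ or $1$, and repeat.

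A form changes only after it becomes inactive, and then by at most $2\Delta$ in total. The claim follows with $D=2\Delta\cdot2L^2=8L^4$.
\qed\end{proof}

We call a segment $a$ \emph{selected} if $y_a=1$.

\subsection{The mixer}
Let $h$ and $s$ be positive integers to be fixed later, and let $W=16Dh$ and $\rho=W/(W+1)$. For an integer $\theta$, let $f_\theta$ be the distribution on $\ints$ given by
\[
f_\theta(z)=\frac{1-\rho}{1+\rho}\,\rho^{|z-\theta|}.
\]
If $z$ has distribution $f_\theta$, then $z+1$ has distribution $f_{\theta+1}$. Since $\rho^W\leq1/2$, we also have
\begin{equation}\label{eq:tail}
\Pr\big[|z-\theta|>2sW\big]\leq\rho^{2sW}\leq4^{-s}.
\end{equation}

Fix a set $\Lambda$ of at most $h$ consecutive levels, and let $\lambda$ be its smallest level, called its \emph{base}. An integer vector $\nu$ indexed by $\Lambda\setminus\{\lambda\}$ is \emph{balanced} if $|\sum_{\theta'\geq\theta}\nu(\theta')|\leq D$ for every $\theta\in\Lambda\setminus\{\lambda\}$. Let $\chi_\theta$ be the unit vector of $\theta$, and let $\chi_\lambda=0$.

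A mixer holds $s$ numbers. It receives a sample of $f_\theta$, and it has to release one of its $s+1$ numbers as a sample of $f_{\theta'}$ that is independent of the numbers it keeps. The vector $\nu$ records, for each level, the number of samples received minus the number released.

\begin{lemma}\label{lem:mixer}
There are distributions $Q_\nu$ on $\ints^s$, one for each balanced $\nu$, with the following properties.
\begin{enumerate}
\item $Q_0=f_\lambda^{\otimes s}$, and $Q_\nu\leq\frac43f_\lambda^{\otimes s}$ pointwise.
\item Let $\theta,\theta'\in\Lambda$, and suppose that $\nu$ and $\nu'=\nu+\chi_\theta-\chi_{\theta'}$ are balanced. There is a randomized procedure that only reorders a given list of $s+1$ integers, and maps the distribution $Q_\nu\otimes f_\theta$ to a distribution at distance at most $4^{-s}$ from $Q_{\nu'}\otimes f_{\theta'}$. Its expected running time is $3^s$ times a polynomial in $s$, $h$, $D$, and the encoding length of the list.
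\end{enumerate}
\end{lemma}

The proof expands a density around a product distribution. Related expansions are used by Han and Niles-Weed \cite{HN} to analyze randomly permuted independent samples. Here the multiplicities $\nu(\theta)$ may be negative or larger than $s$, and we use a truncated expansion to \emph{define} the distribution.

\begin{proof}
For $\theta\in\Lambda$ let $u_\theta=f_\theta/f_\lambda-1$. Then $u_\lambda=0$, and every $u_\theta$ has mean zero under $f_\lambda$. We have $f_\theta/f_\lambda\leq(1+1/W)^h\leq2$ and $|f_\theta/f_{\theta-1}-1|\leq1/W$, so $|u_\theta-u_{\theta-1}|\leq2/W$ for $\theta>\lambda$. Let $\eta=2h/W=1/(8D)$. For every $z$ we get
\begin{equation}\label{eq:var}
\sum_{\theta\in\Lambda\setminus\{\lambda\}}|u_\theta(z)-u_{\theta-1}(z)|\leq\eta,\qquad\text{and hence}\qquad|u_\theta(z)|\leq\eta\ \ \forall\theta\in\Lambda .
\end{equation}

\paragraph*{A product of symmetric functions.}
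For bounded symmetric functions $A$ on $\ints^i$ and $B$ on $\ints^{i'}$, define
\[
(A\odot B)(z)=\binom{i+i'}{i}^{-1}\sum_{J\subseteq[i+i'],\ |J|=i}A(z_J)\,B(z_{[i+i']\setminus J}).
\]
This is the symmetrized tensor product, so it is bilinear, commutative, and associative. Its unit is the constant $1$ with no variables. The supremum norm satisfies $\|A\odot B\|\leq\|A\|\,\|B\|$. If the variables are independent with distribution $f_\lambda$, the mean of $A\odot B$ is the product of the two means. All powers of functions and all power series below refer to $\odot$.

Define symmetric functions $E^\nu_\ell$ of $\ell$ variables by the identity of formal power series
\begin{equation}\label{eq:series}
\sum_{\ell\geq0}E^\nu_\ell X^\ell=\prod_{\theta\in\Lambda\setminus\{\lambda\}}(1+u_\theta X)^{\nu(\theta)} .
\end{equation}
Negative powers are well defined because each factor has constant term $1$. Let $S_i=\sum_\theta\nu(\theta)u_\theta^{i}$. Taking the logarithmic derivative of \eqref{eq:series} gives Newton's identities
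\begin{equation}\label{eq:newton}
E^\nu_0=1,\qquad \ell\,E^\nu_\ell=\sum_{i=1}^{\ell}(-1)^{i-1}S_i\odot E^\nu_{\ell-i}.
\end{equation}

\paragraph*{Bounding the coefficients.}
Let $\nu$ be balanced, fix $z_1,\ldots,z_i$, and let $\psi(\theta)=u_\theta(z_1)\cdots u_\theta(z_i)$. Then $\psi(\lambda)=0$, and \eqref{eq:var} gives $\sum_{\theta>\lambda}|\psi(\theta)-\psi(\theta-1)|\leq i\eta^i$. Summation by parts yields
\[
|S_i(z_1,\ldots,z_i)|=\Big|\sum_{\theta>\lambda}\big(\psi(\theta)-\psi(\theta-1)\big)\sum_{\theta'\geq\theta}\nu(\theta')\Big|\leq D\,i\,\eta^i .
\]
By \eqref{eq:newton} and induction on $\ell$, using $i\leq\ell$ and $4\eta=1/(2D)$, we obtain for $\ell\geq1$
\begin{equation}\label{eq:coef}
\|E^\nu_\ell\|\leq\sum_{i=1}^{\ell}D\eta^i4^{i-\ell}=4^{-\ell}\sum_{i=1}^{\ell}\frac{D}{(2D)^i}\leq4^{-\ell}.
\end{equation}

\paragraph*{Defining the distributions.}
Let $\iota$ be the function of one variable that is identically $1$. Define
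\[
P_\nu=\sum_{\ell=0}^{s}E^\nu_\ell\odot\iota^{\,s-\ell},\qquad Q_\nu(z)=P_\nu(z)\,f_\lambda(z_1)\cdots f_\lambda(z_s).
\]
By \eqref{eq:coef}, the values of $P_\nu$ lie in $[2/3,4/3]$. For $\ell\geq1$, the function $E^\nu_\ell$ is a linear combination of products of functions $u_\theta$, so its mean is zero. Thus $Q_\nu$ is a probability distribution. Since $P_0$ is identically $1$, part a) follows.

\paragraph*{The procedure.}
Let $\kappa=\nu+\chi_\theta=\nu'+\chi_{\theta'}$. By \eqref{eq:series}, $E^\kappa_\ell=E^\nu_\ell+u_\theta\odot E^\nu_{\ell-1}$ for $\ell\geq1$. Therefore
\[
(\iota+u_\theta)\odot P_\nu=\sum_{\ell=0}^{s}E^\kappa_\ell\odot\iota^{\,s+1-\ell}+u_\theta\odot E^\nu_s .
\]
The same identity holds for $\nu'$ and $\theta'$, with the same sum on the right hand side. Subtracting the two identities gives
\begin{equation}\label{eq:close}
\big\|(\iota+u_\theta)\odot P_\nu-(\iota+u_{\theta'})\odot P_{\nu'}\big\|\leq2\eta\,4^{-s}\leq4^{-s}.
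\end{equation}
The procedure first permutes its list uniformly at random, obtaining $z\in\ints^{s+1}$. It then picks an index $i$ with probability proportional to
\[
w_i(z)=\big(1+u_{\theta'}(z_i)\big)P_{\nu'}(z_{-i})>0,
\]
where $z_{-i}$ is $z$ without its $i$-th entry, and returns $(z_{-i},z_i)$.

All densities in this paragraph are with respect to $f_\lambda^{\otimes(s+1)}$. If the input has distribution $Q_\nu\otimes f_\theta$, then $z$ has density $(\iota+u_\theta)\odot P_\nu$. Suppose that $z$ had instead the density $(\iota+u_{\theta'})\odot P_{\nu'}=\frac1{s+1}\sum_iw_i$. Then the pair $(i,z)$ would have density $w_i(z)/(s+1)$, and the output would have exactly the distribution $Q_{\nu'}\otimes f_{\theta'}$. By \eqref{eq:close}, the two distributions of $z$ are at distance at most $4^{-s}$, and hence so are the two output distributions.

To find the weights, we evaluate $E^{\nu'}_{|J|}(z_J)$ for all $J\subseteq[s+1]$ by \eqref{eq:newton}, in order of increasing $|J|$. This involves at most $3^{s+1}$ pairs of nested sets. The values have polynomial encoding length, as the denominator of a value of $E^{\nu'}_\ell$ divides $(W(W+1))^{h\ell}((s+1)!)^{2\ell}$.
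\qed\end{proof}

\subsection{Converting the rounded solution into a schedule}
Let $b=\lceil\sqrt\mu\,\rceil$, $h=\lceil k/b\rceil$, and $s=\lceil3\log n\rceil$. Partition the levels $1,\ldots,k-1$ into at most $b$ \emph{classes}, each consisting of at most $h$ consecutive levels.

\subsubsection{Assigning machines to the selected segments.}
We keep a \emph{store} of rested machines, which initially has $\lceil\mu\rceil+D$ machines. Each class has a \emph{reserve}, which is a stack that initially has $D$ machines, and a \emph{mixer}, which is a list of $s$ machines. The total number of machines is at most
\[
M=\lceil\mu\rceil+D+b(D+s)=\mu+O(\sqrt\mu\log^4n).
\]
Every machine outside the store carries an integer \emph{counter}. The initial counters are independent, and those in a class with base $\lambda$ have distribution $f_\lambda$. When a machine is assigned to an execution, it processes that job and its counter increases by $1$. Counters do not change in any other way.

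To \emph{exchange a machine from $\theta$ to $\theta'$}, we append it to the mixer of the class of these two levels. We reorder the $s+1$ machines by applying Lemma \ref{lem:mixer}b) to their counters, and release the last one. The vector $\nu$ of the class is initially $0$, and it is updated as in that lemma.

We scan the events in order. Events with no selected segment are ignored, and the others are handled as follows. For a junction, $\theta$ denotes its level and $\lambda$ the base of its class.
\begin{enumerate}
\item At an opening, a machine leaves the store, receives a new independent counter with distribution $f_0$, and is assigned to the segment that begins.
\item At a closing, the machine of the segment that ends returns to the store, and its counter is discarded.
\item At a junction with both segments selected, the machine continues from one to the other.
\item At a junction where only the ending segment is selected, we exchange its machine from $\theta$ to $\lambda$, and put the released machine on the reserve.
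\item At a junction where only the beginning segment is selected, we remove the top machine of the reserve, exchange it from $\lambda$ to $\theta$, and assign the released machine to the segment.
\end{enumerate}
The jobs that a machine processes during the lifetime of one counter form a run of the new schedule.

\begin{lemma}\label{lem:scan}
The scan is well defined and takes expected polynomial time. It produces a schedule of all jobs that is feasible except for the number of jobs per run. With probability $1-O(n^{-2})$, every run has at most $k+4sW$ jobs.
\end{lemma}
\begin{proof}
After any prefix of the events, the size of a reserve is $D$ plus the sum of $\beta_y$ over the scanned junctions of its class. The size of the store is $\lceil\mu\rceil+D$ plus the sum of $\beta_y$ over the scanned events of level $0$. By \eqref{eq:frac} and Lemma \ref{lem:round} these numbers are non-negative, so a machine is available whenever one is requested. For $\theta>\lambda$, the entry $\nu(\theta)$ is the sum of $\beta_y$ over the scanned junctions of level $\theta$. For the same reason, $\nu$ is always balanced. The running time is polynomial because $3^s=n^{O(1)}$.

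A machine stays with a segment from the event where it begins to the event where it ends, so its executions are disjoint. A machine enters the store only $U$ time units after its last job, so its runs are separated as required. Every job has exactly one selected execution.

It remains to bound the number of jobs in a run. A \emph{position} is a place in a mixer, a place in a reserve, or a selected segment in progress. The set of occupied positions after each event does not depend on the random choices. We define the \emph{ideal distribution} of the counters in these positions as a product with the following factors: $Q_\nu$ for each mixer, $f_\lambda$ for each place in a reserve with base $\lambda$, and $f_\theta$ for each segment in progress, where $\theta$ is the number of executions in its run of the fractional solution up to and including that segment.

The initial distribution is ideal. Each event acts on the counters by a randomized map that does not depend on the earlier random choices. In cases a), b), and c), it maps the ideal distribution before the event to the ideal distribution after the event. In cases d) and e), it does so up to distance $4^{-s}$, by Lemma \ref{lem:mixer}b). A randomized map does not increase distances. Hence the actual distribution is always at distance at most $2n^24^{-s}$ from the ideal one.

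By \eqref{eq:tail}, a new counter is smaller than $-2sW$ with probability at most $4^{-s}$. The final value of a counter is found either in a selected segment just before its closing, or in a mixer or a reserve after the last event. By \eqref{eq:tail} and Lemma \ref{lem:mixer}a), the value in such a position exceeds $k+2sW$ with probability at most $(2n^2+2)4^{-s}$. There are at most $n^2+b(D+s)=O(n^2)$ counters and equally many final positions, and $4^{-s}\leq n^{-6}$. Thus, with probability $1-O(n^{-2})$, all initial values are at least $-2sW$ and all final values are at most $k+2sW$. The number of jobs in a run is the final value of its counter minus the initial value, and the claim follows.
\qed\end{proof}

\subsubsection{Removing the excess jobs.}
We now shorten the runs that have more than $k$ jobs.

\begin{lemma}\label{lem:repair}
Suppose that a schedule on at most $M$ machines is feasible except that its runs have up to $k+g$ jobs. In expected polynomial time we can find a feasible schedule on $M+O(gM/k+\log n)$ machines.
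\end{lemma}
\begin{proof}
From each run with $q>k$ jobs remove a uniformly random set of $q-k$ jobs, independently for different runs. What remains is feasible, and every job is removed with probability at most $g/k$. The jobs in process at a given time belong to at most $M$ runs, one job per run, so they are removed independently. Apply the Chernoff bound at each of the $n$ starting times. With probability at least $1-1/n$, the removed executions have overlap $\omega\leq6gM/k+2\log n$. We repeat the sampling until this holds.

Partition the removed executions into $\omega$ sets of disjoint intervals, and partition time into \emph{blocks} $[iU,(i+1)U)$. The jobs that start on one machine within one block belong to the same run, so at most $gM$ removed jobs start in any block. For every block and each of the $\omega$ sets, cut the executions of the set that start in the block into new runs of $k$ consecutive executions, where the last run may be shorter. This gives at most $\omega+gM/k$ new runs per block.

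Associate with a new run the interval from its start until $U$ time units after its completion. Let $t$ be a time in block $i$. If $t$ lies in the interval of a run from a block earlier than $i-1$, then the last job of this run is in process at time $t-U$. There are at most $\omega$ such runs. The associated intervals therefore have overlap at most $2(\omega+gM/k)+\omega$. Coloring them assigns the new runs feasibly to that many additional machines.
\qed\end{proof}

\begin{theorem}\label{thm:main}
Problem \mup{} has a randomized algorithm with expected polynomial running time that uses at most
\[
\lp+O\big(\sqrt{\lp}\,\log^5n+\log^9n\big)\ \leq\ \opt+O\big(\sqrt{\opt}\,\log^5n+\log^9n\big)
\]
machines. It also has a deterministic polynomial time algorithm that uses at most $\lp+O(k\log^4n)$ machines.
\end{theorem}
\begin{proof}
We may assume that $n$ exceeds a suitable constant, since otherwise each job can have its own machine.

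For the second claim, make every level a class and omit the mixers and the counters, so that machines move directly to and from the reserves. As in Lemma \ref{lem:scan}, a machine is always available and the runs are properly separated. By induction on the events, a machine at a junction of level $\theta$, or in the reserve of level $\theta$, has at most $\theta$ jobs in its current run. Thus the schedule is feasible, and it uses at most $\lceil\mu\rceil+kD$ machines.

This also proves the first claim if $k\leq b$. Otherwise $h\leq2k/b$. We repeat the scan until the bound of Lemma \ref{lem:scan} holds, and apply Lemma \ref{lem:repair} with $g=4sW=64sDh$. Then $g/k=O(\log^5n/\sqrt\mu)$, and the number of machines is
\[
M+O(gM/k+\log n)=\mu+O\big(\sqrt\mu\log^5n+\log^9n\big).
\]
The claim follows from $\mu\leq\lp+1$.
\qed\end{proof}

The algorithm also applies to the scheduling variant in which the number of machines is given and the $d_j$ are due dates. Its objective, the maximum lateness, includes the makespan and the maximum flow time as special cases.

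\begin{corollary}
Let $T^*$ be the optimal maximum lateness on $m$ machines. In expected polynomial time we can find a schedule of maximum lateness at most $T^*$ on $m+O(\sqrt m\log^5n+\log^9n)$ machines.
\end{corollary}
\begin{proof}
Scale the input to integers, so that $T^*$ is an integer. Accept an integer $T$ if, for the deadlines $d_j+T$, every job fits in its window and Lemma \ref{lem:lp} returns a solution of cost at most $m+1$. Every $T\geq T^*$ is accepted. Binary search finds an accepted $T$ such that $T-1$ is not accepted, and then $T\leq T^*$. We round its fractional solution as in Theorem \ref{thm:main}.
\qed\end{proof}

\section{An AFPTAS for \mes}\label{sec:afptas}
In this section job $j$ is the fixed interval $[r_j,d_j)$, and a configuration is a set of at most $k$ disjoint jobs. Let $x$ and $\mu$ be as in Section \ref{sec:upper}. Every job is covered exactly once by $x$, so the overlap of the jobs is at most $\mu$, and $n\leq k\mu$. Let $\eps\leq1/4$ be such that $1/\eps$ is an integer.

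\paragraph*{Overview.}
We replace the job count of a machine by a level that advances at random, in the spirit of approximate counting \cite{Morris}. The number of levels then depends only on $\eps$. Since the executions are fixed, the rounding has to respect only two orders of the jobs, and this can be done with an error that does not depend on $n$.

\subsection{Labeling the jobs}
If $k\leq2/\eps^3$, let $b=k$, $\pi=1$, and $\sigma=0$. Otherwise let $b=1/\eps^3$, $\pi=(1+\eps)b/k$, and $\sigma=2\eps$. In both cases $b\leq2/\eps^3$, $\pi\leq1$, $\pi k\leq2b$, and
\begin{equation}\label{eq:bin}
\Pr\big[\Bin(k-1,(1-\sigma)\pi)\geq b\big]\leq\eps,\qquad\Pr\big[\Bin(k,\pi)<b\big]\leq2\eps .
\end{equation}
In the first case both probabilities are zero. In the second case the two means are at most $(1-\eps)b$ and exactly $(1+\eps)b$, respectively, and \eqref{eq:bin} follows from Chebyshev's inequality.

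\subsubsection{A fractional labeling.}
The labels are $0,\ldots,b-1$ and $\bot$. For a configuration, consider the following experiment. Start at level $0$ and visit its jobs in order of time. If the level is $b$, the job is labeled $\bot$. Otherwise it is labeled $\bot$ with probability $\sigma$, and with the remaining probability it is labeled by the current level. In the last case only, the level then increases by $1$ with probability $\pi$.

Let $v_{j\lambda}=\sum_{c\ni j}x_c\Pr[j\text{ is labeled }\lambda\text{ in }c]$. These numbers are computable by dynamic programming. They sum to $1$ for every job, and $v_{j\bot}\leq3\eps$ by \eqref{eq:bin}. Let $\mu_0=\mu$, $\mu_\lambda=0$ for $\lambda>0$, and $v_{j,-1}=0$. For every time $t$ and every $\lambda\in\{0,\ldots,b-1\}$,
\begin{equation}\label{eq:flow}
\sum_{j:\,r_j\leq t}v_{j\lambda}\ \leq\ \mu_\lambda+\sum_{j:\,d_j\leq t}\big((1-\pi)v_{j\lambda}+\pi v_{j,\lambda-1}\big).
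\end{equation}
To see this, consider one outcome of the experiment and ignore the jobs labeled $\bot$. A job with label $\lambda$ that starts by time $t$ is either the first job, in which case $\lambda=0$, or it directly follows a job that is completed by time $t$ and leaves the level at $\lambda$. Taking expectations and summing with the weights $x_c$ gives \eqref{eq:flow}.

\subsubsection{Rounding the labeling.}
We combine the bit by bit rounding of \cite{LSV} with the well known coloring of two permutations (see \cite{Spencer}).

\begin{lemma}\label{lem:label}
In polynomial time we can give each job one label so that the following holds. For every label $\lambda$ and every set $F$ of the form $\{j:r_j\leq t\}$ or $\{j:d_j\leq t\}$, the number of jobs of $F$ with label $\lambda$ differs from $\sum_{j\in F}v_{j\lambda}$ by at most $b+1$.
\end{lemma}
\begin{proof}
Sort the jobs once by $r_j$ and once by $d_j$. Any set of jobs can be given signs $\pm1$ such that all prefix sums in both orders are in $\{-1,0,1\}$. Indeed, in each order match the first job of the set with the second, the third with the fourth, and so on. The union of two matchings is bipartite, and a bipartition gives the signs.

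Let $B=\lceil\log n\rceil$. Round the entries of each job up or down to multiples of $2^{-B}$ while keeping their sum equal to $1$. This changes each sum in the lemma by at most $1$. Now let $i=B,\ldots,1$, and assume that all entries are multiples of $2^{-i}$. Each job has an even number of entries that are odd multiples of $2^{-i}$, and we pair up their labels. For every pair of labels, choose signs as above for the jobs that have this pair. For each of these jobs, add $2^{-i}$ times its sign to the entry of the first label, and subtract the same amount from the entry of the second label.

The entries remain non-negative, they still sum to $1$ for each job, and they become multiples of $2^{-i+1}$. A label belongs to $b$ pairs, so each sum in the lemma changes by at most $b2^{-i}$. At the end the entries are integral, and the total change is at most $b+1$.
\qed\end{proof}

\subsection{Computing the output of the scheme}
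\paragraph*{Jobs with label $\bot$.}
By Lemma \ref{lem:label}, these jobs have overlap at most $3\eps\mu+2(b+1)$, and there are at most $3\eps k\mu+b+1$ of them. We color them and cut each color class into sets of $k$ jobs and at most one smaller set. This uses at most $6\eps\mu+3(b+1)$ machines.

\paragraph*{The other jobs.}
We keep a pool of idle machines for each $\lambda\in\{0,\ldots,b-1\}$, and all pools are initially empty. We scan the time axis, handling completions before starts in case of ties. When a job with label $\lambda$ starts, it takes a machine from pool $\lambda$, or a new machine if that pool is empty. When the job is completed, we toss a coin that shows heads with probability $\pi$. The machine goes to pool $\lambda+1$ on heads and to pool $\lambda$ on tails. A machine that would enter pool $b$ is retired. After the scan, a machine with $q>k$ jobs is replaced by $\lceil q/k\rceil$ machines, so the final schedule is feasible.

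\begin{lemma}\label{lem:pools}
The expected number of machines used for the jobs with labels other than $\bot$ is at most $(1+6\eps)\mu+O(\eps^{-7})$.
\end{lemma}
\begin{proof}
Let $\xi_j$ be the indicator of heads for job $j$, and let $n_\lambda$ be the number of jobs with label $\lambda$. Let $Y_\lambda$ be the maximum over $t$ of $|\sum(\xi_j-\pi)|$, where the sum is over the jobs with label $\lambda$ and $d_j\leq t$. Set $Y_{-1}=0$. Doob's maximal inequality gives $\mathbb{E}[Y_\lambda]\leq2\sqrt{\pi n_\lambda}$.

The number of new machines opened for pool $\lambda$ is the largest excess, at any time, of the requests to this pool over the machines returned to it. By \eqref{eq:flow} and Lemma \ref{lem:label}, it is at most $\mu_\lambda+2(b+1)+Y_\lambda+Y_{\lambda-1}$. We have $\pi n\leq\pi k\mu\leq2b\mu$. By the Cauchy--Schwarz inequality, the expected number of machines opened in the scan is at most
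\[
\mu+2b(b+1)+4\sqrt{b\pi n}\ \leq\ \mu+2b(b+1)+4b\sqrt{2\mu}\ \leq\ (1+\eps)\mu+O(b^2/\eps).
\]

Each coin is tossed after the machine of its job has been chosen. We may therefore generate the coins by giving each machine its own sequence of independent tosses, and whether a machine is opened does not depend on its own sequence. A machine is retired after at most $b$ heads. It receives more than $ik$ jobs only if each of its first $i$ groups of $k$ tosses has fewer than $b$ heads. By \eqref{eq:bin}, this has probability at most $(2\eps)^i$. The final replacement thus multiplies the expected number of machines by at most $\sum_{i\geq0}(2\eps)^i\leq1+4\eps$. The claim follows from $(1+4\eps)(1+\eps)\leq1+6\eps$ and $b\leq2/\eps^3$.
\qed\end{proof}

\begin{theorem}\label{thm:afptas}
Problem \mes, with $k$ as part of the input, has a randomized AFPTAS that uses at most $(1+\eps)\opt+O(\eps^{-7})$ machines.
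\end{theorem}
\begin{proof}
The expected total number of machines is at most $(1+12\eps)\mu+O(\eps^{-7})$, and this bound can be computed. By Markov's inequality, one attempt is within a factor of $1+\eps$ of the bound with probability at least $\eps/(1+\eps)$. We repeat until this happens. The theorem follows from $\mu\leq\opt+1$ after dividing $\eps$ by a constant.
\qed\end{proof}

Choosing $\eps$ of order $\mu^{-1/8}$ gives an additive error of $O(\opt^{7/8})$ for \mes. We do not know whether the exponent $1/2$ can be reached with no dependence on $n$.

\section{Lower bounds for \mes}\label{sec:lower}
\paragraph*{Overview.}
We start with a family of intervals that is hard to schedule without idle time, and place many copies of it in parallel. With $b$ additional machines, only $b$ machines are idle at any moment. We arrange that a short idle period leads a machine to a copy in which too many jobs remain for it. Useful idle periods must therefore contain one of a few designated moments. There are $\Theta(b)$ such moments, so only $O(b^2)$ machines can make use of idle time, and with sufficiently many copies one copy avoids all of them.

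\subsection{The base family}
A \emph{layered instance} consists of positive integers $w$ and $K$, and $q\geq3$ layers of $w$ positive integer entries each, whose total is $wK$. A \emph{transversal} contains one entry of each layer, and it is \emph{light} if its sum is at most $K$. The instance is \emph{solvable} if the entries can be partitioned into light transversals. In that case there are $w$ of them, and each has sum exactly $K$. It is \emph{fractionally solvable} if the light transversals have non-negative weights that cover every entry exactly once. For $q=3$, deciding solvability is \textsc{Numerical 3-Dimensional Matching}, which is strongly NP-complete \cite[Problem SP16]{GJ}.

We represent numbers by chains of intervals, in the spirit of \cite{BJ}. Give the layers consecutive ranges with integer endpoints, starting at $0$. The range of a layer with entries $a_1,\ldots,a_w$ has $\sum_i(a_i-1)$ interior integer points. Distribute these points among the entries so that entry $i$ receives $a_i-1$ of them. The points of entry $i$ cut the range into $a_i$ intervals. The \emph{base family} consists of these intervals for all entries of all layers, with equal intervals kept as distinct members.

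Let $[0,N)$ be the union of the ranges. The base family has $wK$ intervals, $N\leq wK$, and every point of $[0,N)$ is covered exactly $w$ times. A \emph{tiling} is a subfamily that partitions $[0,N)$. Every interior integer point of a range belongs to only one entry, so a tiling consists of all intervals of one entry from each layer. Thus the tilings with at most $K$ intervals correspond to the light transversals.

\subsection{Amplification}
Given a positive integer $b$, let
\[
L=4N^2b,\qquad R=8NKb,\qquad H=LK,\qquad m=wLR,\qquad k=H+K+2 .
\]

\paragraph*{The time axis.}
There are $\Phi=2(H+1)+(N-1)R$ \emph{phases}. First come $A_0,\ldots,A_H$. They are followed by the phases $B_{\tau,g}$ for $\tau\in[N-1]$ and $g\in[R]$, in lexicographic order of $(\tau,g)$. Last come $C_0,\ldots,C_H$. We also write $B_{0,g}=A_H$ and $B_{N,g}=C_0$ for all $g$.

For $i\in[\Phi]$, the $i$-th phase consists of the times $iL+o$ for $o\in[L]$. We call $o$ the \emph{offset}, and write $P(o)$ for the time with offset $o$ in phase $P$. The horizon ends at $Z=(\Phi+1)L+1$. The \emph{separators} are the times $iL+1/2$ for $i\in[\Phi+1]$. There is one before the first phase, one between every two consecutive phases, and one after the last phase.

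\paragraph*{The jobs.}
For every $(o,g)\in[L]\times[R]$ we create a \emph{copy} with the following jobs, all of which are said to have offset $o$.
\begin{enumerate}
\item There are $w$ identical \emph{prefixes}. Each consists of an \emph{initial} job $[0,A_{oK}(o))$ and the \emph{short} jobs $[A_{i-1}(o),A_i(o))$ for $oK<i\leq H$.
\item For every interval $[\tau,\tau')$ of the base family there is a \emph{middle} job $[B_{\tau,g}(o),B_{\tau',g}(o))$.
\item There are $w$ identical \emph{suffixes}. Each consists of the \emph{short} jobs $[C_{i-1}(o),C_i(o))$ for $1\leq i\leq oK$ and a \emph{terminal} job $[C_{oK}(o),Z)$.
\end{enumerate}
A prefix and a suffix of the same copy have $H+2$ jobs together. Hence there are $n=mk$ jobs. Every time in $[0,Z)$ is covered by exactly $m$ jobs, so $\opt\geq\lp\geq m$. Since $k\leq7N^2Kb\leq m$, we have $n\leq m^2$.

\begin{lemma}\label{lem:yes}
If the layered instance is solvable, then $\opt=m$. If it is fractionally solvable, then $\lp=m$.
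\end{lemma}
\begin{proof}
Within one copy, a prefix, a tiling with at most $K$ intervals, and a suffix form a set of at most $k$ disjoint jobs. A solution of the layered instance therefore schedules each copy on $w$ machines. A fractional solution has total weight $w$, and we spread the weight of each tiling equally over $w$ disjoint pairs of a prefix and a suffix.
\qed\end{proof}

\begin{lemma}\label{lem:no}
If $\opt\leq m+b$, then the layered instance is solvable.
\end{lemma}
\begin{proof}
Consider a schedule on $m+b$ machines, some of which may be empty. A machine is \emph{clean} if it is busy at every separator, and otherwise it is \emph{dirty}. Exactly $b$ machines are idle at each separator, so at most $b(\Phi+1)\leq b(2LK+NR+3)$ machines are dirty.

\paragraph*{Clean machines.}
A clean machine is busy at the first and last separators. So it has exactly one initial job, say of offset $o$, and exactly one terminal job, say of offset $o'$. The gap between two consecutive jobs of the machine contains no separator, and hence both ends of the gap lie in the same phase. It follows that the offsets of its jobs are non-decreasing in time. In particular, $o\leq o'$.

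The machine covers the separator between $A_{i-1}$ and $A_i$ by a short job for every $i>oK$. It covers the separator between $C_{i-1}$ and $C_i$ by a short job for every $i\leq o'K$. It also has $\ell\geq1$ middle jobs, since only middle jobs cover the separator after $A_H$. Therefore
\[
2+(H-oK)+o'K+\ell\leq k,\qquad\text{that is,}\qquad(o'-o)K+\ell\leq K .
\]
This forces $o'=o$ and $\ell\leq K$. All jobs of the machine then have the same offset, so each of them starts exactly when the previous one ends. For $0<\tau<N$, the time $B_{\tau,g}(o)$ is an endpoint only of jobs of the copy $(o,g)$. Thus the middle jobs of a clean machine belong to a single copy, and they form a tiling with at most $K$ intervals.

\paragraph*{Dirty machines.}
If a middle job ends in $B_{\tau,g}$ and a later middle job of the same machine starts in $B_{\tau',g'}$, then $\tau'\geq\tau$. Hence the middle jobs of any machine correspond to disjoint base intervals, and there are at most $N$ of them. The number of copies with a middle job on a dirty machine is therefore at most
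\[
Nb(2LK+NR+3)=\frac{LR}4+\frac{LR}4+3Nb<LR .
\]
So in some copy all middle jobs are on clean machines. These machines partition the base family into tilings with at most $K$ intervals, which solves the layered instance.
\qed\end{proof}

\subsection{Hardness and the integrality gap}
\begin{theorem}\label{thm:hard}
Fix $\delta\in(0,1/2)$. Given an integer $m$ and an instance of \mes{} with $n\leq m^2$, it is NP-hard to distinguish between
\[
\opt=m\qquad\text{and}\qquad\opt>m+\max\{m^{1/2-\delta},\,k^{1-\delta}\}.
\]
Thus, unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm for \mes{} or \mup{} has additive error $\opt^{1/2-\delta}$ or $k^{1-\delta}$. The same holds for randomized algorithms unless $\mathrm{ZPP}=\mathrm{NP}$.
\end{theorem}
\begin{proof}
Take a layered instance with $q=3$ and entries encoded in unary, and let $S=wK$. Apply the construction with $b=(32S^4)^{\lceil1/\delta\rceil}$, which takes polynomial time. We have $m=32wN^3Kb^2\leq32S^4b^2\leq b^{2+\delta}$ and $k\leq7S^3b\leq b^{1+\delta}$. Therefore $b\geq m^{1/2-\delta}$ and $b\geq k^{1-\delta}$. The claim follows from Lemmas \ref{lem:yes} and \ref{lem:no}.
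\qed\end{proof}

On these instances $\log n=O(\log\opt)$, and $k$ and $\opt$ are polynomially related. Allowing polylogarithmic factors in $n$, as in Theorem \ref{thm:main}, therefore does not permit smaller exponents.

\begin{theorem}\label{thm:gap}
For every positive integer $b$ there is an instance of \mes{} with $k=\Theta(b)$, with both $\lp$ and $\opt$ in $\Theta(b^2)$, and with $n\leq\lp^2$, such that $\opt>\lp+b$. In particular, the additive gap of the configuration linear program is $\Omega(\sqrt{\opt})$ and $\Omega(k)$.
\end{theorem}
\begin{proof}
We need one fixed layered instance that is fractionally solvable but not solvable. We obtain it from edge coloring, a source of gap instances that is also used for bin packing in \cite{CDDIR}.

Number the vertices of the Petersen graph by $0,\ldots,9$. Let $w=3$ and $K=15+\sum_{v=0}^94^v$. For each of the $15$ edges $\{u,v\}$, create a layer with the entries $1+4^u+4^v$, $1$, and $1$. The graph is cubic, so the total is $3K$. A transversal that takes the large entries of an edge set $F$ has sum $15+\sum_v\deg_F(v)4^v$. All degrees are at most $3$, so this sum equals $K$ exactly when $F$ is a perfect matching. The Petersen graph is not $3$-edge-colorable, and hence the instance is not solvable.

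On the other hand, the graph has six perfect matchings, and every edge is in exactly two of them. Give each matching the weight $1/2$, and in the layers outside the matching choose between the two unit entries uniformly. Every entry is then covered exactly once.

Lemmas \ref{lem:yes} and \ref{lem:no} give $\lp=m$ and $\opt>m+b$. Cutting the classes of an optimal coloring shows that $\opt\leq m+n/k=2m$. Since $w$, $N$, and $K$ are constants, $m=\Theta(b^2)$ and $k=\Theta(b)$.
\qed\end{proof}

\begin{thebibliography}{99}

\bibitem{BC} B.~S. Baker and E.~G. Coffman, Jr. Mutual exclusion scheduling. \emph{Theoretical Computer Science}, 162(2):225--243, 1996.

\bibitem{Beck} J.~Beck. Balanced two-colorings of finite sets in the square I. \emph{Combinatorica}, 1(4):327--335, 1981.

\bibitem{BF} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3(1):1--8, 1981.

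\bibitem{BJ} H.~L. Bodlaender and K.~Jansen. Restrictions of graph partition problems. Part I. \emph{Theoretical Computer Science}, 148(1):93--109, 1995.

\bibitem{CDDIR} A.~Caprara, M.~Dell'Amico, J.~C. D\'iaz-D\'iaz, M.~Iori, and R.~Rizzi. Friendly bin packing instances without integer round-up property. \emph{Mathematical Programming}, 150(1):5--17, 2015.

\bibitem{CGKN} J.~Chuzhoy, S.~Guha, S.~Khanna, and J.~Naor. Machine minimization for scheduling jobs with interval constraints. In \emph{Proc. FOCS}, 2004.

\bibitem{DA} I.~Doron-Arad. Additive $\Omega(\log^*\mathrm{OPT})$ gap for bin packing with three items per bin. arXiv:2611.09447, 2026.

\bibitem{DJP} M.~Drozdowski, F.~Jaehn, and R.~Paszkowski. Scheduling position-dependent maintenance operations. \emph{Operations Research}, 65(6):1657--1677, 2017.

\bibitem{EKRS} F.~Eisenbrand, N.~Kakimura, T.~Rothvo\ss, and L.~Sanit\`a. Set covering with ordered replacement: Additive and multiplicative gaps. In \emph{Proc. IPCO}, 2011.

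\bibitem{EPR} F.~Eisenbrand, D.~P\'alv\"olgyi, and T.~Rothvo\ss. Bin packing via discrepancy of permutations. \emph{ACM Transactions on Algorithms}, 9(3), 2013.

\bibitem{EL} L.~Epstein and A.~Levin. On bin packing with conflicts. \emph{SIAM Journal on Optimization}, 19(3):1270--1298, 2008.

\bibitem{Gardi} F.~Gardi. Mutual exclusion scheduling with interval graphs or related classes, Part I. \emph{Discrete Applied Mathematics}, 157(1):19--35, 2009.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. W.~H. Freeman, 1979.

\bibitem{GM} S.~Ghildiyal and Muralidhara V~N. Scheduling with mandatory breaks: NP-hardness and an additive-one approximation. arXiv:2609.34254, 2026.

\bibitem{HN} Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

\bibitem{HR} R.~Hoberg and T.~Rothvoss. A logarithmic additive integrality gap for bin packing. In \emph{Proc. SODA}, 2017.

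\bibitem{JL} G.~Jaykrishnan and A.~Levin. Scheduling with cardinality dependent unavailability periods. arXiv:2306.10904, 2023.

\bibitem{KK} N.~Karmarkar and R.~M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In \emph{Proc. FOCS}, 1982.

\bibitem{LCL} C.-J. Liao, C.-M. Chen, and C.-H. Lin. Minimizing makespan for two parallel machines with job limit on each availability interval. \emph{Journal of the Operational Research Society}, 58(7):938--947, 2007.

\bibitem{LSV} L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi. Discrepancy of set-systems and matrices. \emph{European Journal of Combinatorics}, 7(2):151--160, 1986.

\bibitem{Morris} R.~Morris. Counting large numbers of events in small registers. \emph{Communications of the ACM}, 21(10):840--842, 1978.

\bibitem{OAI} OpenAI. Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math, 2026.

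\bibitem{RT} P.~Raghavan and C.~D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. \emph{Combinatorica}, 7(4):365--374, 1987.

\bibitem{Spencer} J.~Spencer. \emph{Ten Lectures on the Probabilistic Method}. SIAM, 1987.

\end{thebibliography}
\end{document}
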